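# The Value of Mixing Mean-Field Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions based on a variational autoencoder require posterior expectations, and one way to estimate them is to pool several mean-field proposals by multiple importance sampling. We ask how much better $m$ such proposals can be than the best single one. We answer this question for every posterior of the probabilistic PCA model and every Rényi order $\alpha\ge0$, which covers the reverse KL, forward KL and $\chi^2$ objectives. No mixture of $m$ product densities outperforms the best Gaussian whose covariance ellipsoid contains an axis-aligned ellipsoid with $1/m$ of its volume. A covering construction matches this bound up to lower-order terms. The optimal gap decreases in $\log m$ at the rate $k/(1-\alpha k)$, where $k$ is the Pareto tail index of that Gaussian's importance weights. This gives a sharp, dimension-free limit on the benefit of mixing. We also determine the number of particles needed with $m$ proposals. To exponential order, further proposals repay their evaluation cost exactly while $k>1/2$. For both KL objectives, we extend the dimension-free limit to strongly log-concave posteriors.

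## 1 Introduction

The encoder of a variational autoencoder (VAE) usually returns a distribution with independent coordinates. Such a distribution can be a poor importance sampling proposal for a correlated posterior, and the resulting error carries over to decisions.

Lopez et al. [1] address this problem by fitting several proposals to one model, each with its own objective, and combining them by multiple importance sampling (MIS) [2]. They analyze single proposals for probabilistic principal component analysis (pPCA). They assess these with the spectral norm of a matrix $A$ and with the Pareto-smoothed importance sampling (PSIS) diagnostic. Their evidence for the mixing step is empirical. How much can that step achieve that one well-chosen proposal could not?

Two lines of work bear on this question. The first concerns mixtures in sampling and inference. A mixture proposal is never much worse than its best component [2, 3], but this does not say how much better it can be. Jaakkola and Jordan [4] show that $m$ components lower the reverse Kullback–Leibler (KL) divergence by at most $\log m$, a bound that remains in use [5, Proposition 2]. Importance sampling, however, is governed by the forward KL and $\chi^2$ divergences [6, 7], to which their argument does not apply. Margossian et al. [8] compare all of these objectives for a single factorized Gaussian.

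The second line is Wyner's common information [9]. For the forward KL divergence and many independent copies of a posterior, our question amounts to the relaxed version of that quantity. Sula and Gastpar [10] compute it for two Gaussian vectors by reverse water-filling, and they also record a linear bound from hypercontractivity. Liu et al. [11, Theorem 25] use Brascamp–Lieb theory to compute the unrelaxed quantity for any number of Gaussian scalars. We build on both ideas.

Our results hold for a single posterior, for arbitrary product components, and for all Rényi orders. They rest on two comparisons between mixtures and one full-covariance Gaussian. The first is a moment inequality that every mixture satisfies. The second is a pointwise inequality that a suitable mixture satisfies. Together they show that the two diagnostics used in [1] measure the benefit available from mixing.

We first fix notation (Section 2) and characterize the best mixture for pPCA (Section 3). We then derive the number of particles needed for decisions (Section 4) and treat log-concave posteriors (Section 5). Proofs are in the appendices.

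## 2 Background

We fix an observation $x$ and write $p(z)=p_\theta(z\mid x)$ for the posterior on $\mathbb R^d$.

### 2.1 Variational gaps

For a proposal density $Q$ and $\alpha\in(0,\infty)\setminus\{1\}$, let
$$\Delta_\alpha(Q)=\frac1{\alpha(\alpha-1)}\log\int p^\alpha Q^{1-\alpha}.$$
This is the Rényi divergence divided by $\alpha$. We set $\Delta_0(Q)=\mathrm{KL}(Q\|p)$ and $\Delta_1(Q)=\mathrm{KL}(p\|Q)$. The encoders of the VAE, the wake-wake algorithm (WW) and the $\chi$-VAE of [1] target $\Delta_0$, $\Delta_1$ and $\Delta_2=\frac12\log(1+\chi^2(p\|Q))$, respectively.

For real $m\ge1$, let $\Delta^*_\alpha(m)$ be the infimum of $\Delta_\alpha(Q)$ over mixtures $Q=\sum_j\pi_jq_j$ of at most $m$ product densities. The one-dimensional factors are arbitrary. In particular, the components may be the prior, any diagonal Gaussian encoders, or coordinatewise Student's $t$ distributions.

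### 2.2 Diagnostics for Gaussian proposals

The pPCA posterior is Gaussian with covariance $\Sigma=\sigma^2(W^\top W+\sigma^2I)^{-1}$. Up to scale, every positive definite matrix arises in this way. We center the coordinates so that $p=\mathrm{Normal}(0,\Sigma)$.

Let $q_B=\mathrm{Normal}(0,B)$, and let $s_1,\dots,s_d$ be the eigenvalues of $B^{-1}\Sigma$. Put
$$k_i=1-1/s_i,\qquad k=\max_i k_i<1.$$
Under $q_B$, the log-weight $\log(p/q_B)$ is a constant plus $\frac12\sum_ik_ig_i^2$, with independent standard normal $g_i$. Its exponential has a finite moment of order $t>0$ exactly when $tk<1$. When $k$ is positive, it is therefore the *tail index* that the PSIS diagnostic estimates [12]. The matrix $A=\Sigma^{1/2}B^{-1}\Sigma^{1/2}-I$ of [1] has largest eigenvalue $k/(1-k)$.

A Gaussian integral gives
$$\Delta_\alpha(q_B)=\frac12\sum_i\varphi(\log s_i),\qquad \varphi(y)=\int_0^y\frac{1-e^{-u}}{1-\alpha(1-e^{-u})}\,du,\tag{1}$$
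where $\varphi(y)=\infty$ if $\alpha(1-e^{-y})\ge1$. The function $\varphi$ is strictly convex, has its minimum at $0$, and tends to infinity at both ends of its domain.

## 3 Theoretical analysis of mixtures for pPCA

### 3.1 A Gaussian surrogate for the mixture

Call a pair $(B,D)$ *admissible for $m$* if $D$ is diagonal and
$$0\prec D\preceq B,\qquad \det B\le m^2\det D.$$
Define
$$V_\alpha(m)=\min\{\Delta_\alpha(q_B):(B,D)\text{ is admissible for }m\}.\tag{2}$$
The optimum spends its volume budget on the directions with the heaviest weight tails, and lowers their tail indices to a common level.

**Lemma 1** *(Structure of the surrogate).* The minimum in (2) is attained. If $V_\alpha(m)>0$, some minimizer is *balanced* in the following sense. After the coordinates are rescaled so that $D=I$, the matrices $B$ and $\Sigma$ have common orthonormal eigenvectors $u_i$, with eigenvalues $b_i\ge1$ and $b_is_i$ respectively, and

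1. $k>0$, $\alpha k<1$ and $\prod_ib_i=m^2$;
2. $b_i=1$ whenever $k_i<k$;
3. the matrix $\sum_i\frac{k_i}{1-\alpha k_i}u_iu_i^\top$ has zero diagonal.

The next lemma shows that a mixture can rarely be much larger than the surrogate.

**Lemma 2** *(Moment comparison).* Let $(B,D)$ be balanced for $m$. Let $Q$ be a mixture of at most $M$ product densities, or let $Q=q_{B'}$ with $(B',D')$ admissible for $M$. For $\alpha>0$, let $r$ be the density proportional to $p^\alpha q_B^{1-\alpha}$. Then
$$\mathbb E_r\big[(Q/q_B)^{1-\alpha k}\big]\le(M/m)^{\alpha k}.\tag{3}$$
For every $\alpha\ge0$,
$$\Delta_\alpha(Q)\ge\Delta_\alpha(q_B)-\frac{k}{1-\alpha k}\log\frac Mm.\tag{4}$$

Conversely, some mixture is nowhere much smaller than the surrogate. We write
$$\Lambda=C\,d\log^3(edm),$$
where $C$ is a sufficiently large universal constant.

**Lemma 3** *(Pointwise covering).* If $(B,D)$ is admissible for $m$, there is an equally weighted mixture $Q$ of at most $\Lambda m$ diagonal Gaussians such that $Q(z)\ge q_B(z)/\Lambda$ for all $z\in\mathbb R^d$. All but one of its components have covariance $D$.

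The lemma is a functional counterpart of the problem of covering an ellipsoid by balls [14]. Control in the tails matters here, because $\Delta_2$ can be infinite even when $Q$ matches $p$ on most of its mass.

### 3.2 The best mixture

**Theorem 1** *(Best mixture of $m$ proposals).* For every $\Sigma\succ0$, $m\ge1$ and $\alpha\ge0$,
$$\Delta^*_\alpha(m)\ge V_\alpha(m).$$
In the other direction,
$$\Delta^*_\alpha(\Lambda m)\le V_\alpha(m)+\frac{\log\Lambda}{\alpha}\quad(\alpha>0),\qquad
\Delta_0^*(m)\le V_0(m)+1+\sqrt{\log m}\quad(m\in\mathbb N).$$

The lower bound has no error term, and the errors in the upper bounds do not depend on $\Sigma$. For comparison, $V_\alpha(m)$ can be of order $d$. At $m=1$ we have $B=D$, so $\Delta^*_\alpha(1)=V_\alpha(1)$.

**Theorem 2** *(Marginal value of a proposal).* The function $V_\alpha$ is convex in $\log m$. Wherever $V_\alpha(m)>0$, all minimizers in (2) have the same tail index $k=k_\alpha(m)$, and
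$$\frac{dV_\alpha}{d\log m}=-\frac{k}{1-\alpha k}.\tag{5}$$
At $m=1$, this is a right derivative.

A direct sum of copies of a balanced pair is balanced, and hence optimal by (4). For $N$ independent copies of $p$ and budget $m^N$, the value of (2) is thus $NV_\alpha(m)$, with the same tail index. By Theorem 1 and continuity, the optimal gap per copy converges to $V_\alpha(m)$.

The slope at $m=1$ limits the benefit of mixing in terms of the best single proposal.

**Corollary 1** *(Sharp dimension-free gain).* Suppose that $\Sigma$ is not diagonal, and let $k=k_\alpha(1)$. Then
$$\Delta_\alpha^*(1)-\Delta_\alpha^*(m)\le\frac{k}{1-\alpha k}\log m.\tag{6}$$
The constant is sharp for every such $\Sigma$ in the following sense. For $N\ge\log^2m$ independent copies of $p$, the ratio of the two sides tends to one as $m\to\infty$.

| Objective | Tail index $k$ of | Bound on the gain from $m$ proposals |
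|---|---|---|
| Reverse KL | the optimal VAE proposal | $k\log m$ |
| Forward KL | the optimal WW proposal | $\frac{k}{1-k}\log m=\lambda_{\max}(A)\log m$ |
| $1+\chi^2$ | the optimal $\chi$-VAE proposal | a factor $m^{2k/(1-2k)}$ |

Since $k<1$, the first row strictly improves the bound of [4] for every Gaussian posterior. The second row shows that the same bound fails for the forward KL divergence, where the coefficient can be arbitrarily large.

### 3.3 The bivariate example

Let $d=2$, with unit variances and correlation $\rho>0$. Put
$$\rho_m=\tanh\big((\operatorname{artanh}\rho-\log m)_+\big).$$
When $\rho_m>0$, take $D$ proportional to $I$, and obtain $B$ by multiplying its eigenvalue along $(1,1)$ by $m^2$. Then $s_1/s_2=(1+\rho_m)/(1-\rho_m)$. Optimizing the scale of $D$ makes the two numbers $k_i/(1-\alpha k_i)$ equal to $c$ and $-c$ for some $c>0$. The pair is then balanced.

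It follows that $V_\alpha(m)$ is the single-proposal optimum at correlation $\rho_m$, for every $\alpha$. Solving for $s_1/s_2$ in terms of $c$ gives
$$\rho_m=\frac{c}{1-\alpha(\alpha-1)c^2}.$$
For $\alpha=1$ we recover the bivariate formula of [10]. For $\alpha=2$, the exponent in the table is $(\sqrt{1+8\rho^2}-1)/(2\rho)<1$. At $\rho=0.8$, four proposals reduce $1+\chi^2$ by a factor of at most $3.6$, however many independent copies the posterior contains.

## 4 Sample size for decision-making

A bound on a divergence does not by itself show that decisions fail. Inequality (3) does, because it compares the weights of every mixture with those of the surrogate. Combining it with the truncation method of Chatterjee and Diaconis [6] gives the following threshold.

**Theorem 3** *(Necessary and sufficient sample size).* Suppose that $V=V_1(m)>0$. Let $\lambda=1/(1-k_1(m))$, $\delta\in(0,1/4)$ and $\tau=\sqrt{2\lambda V/\delta}$.

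**(a)** Take any $m$ product densities, and draw each of $n$ particles from one of them or from a fixed mixture of them. If
$$\log n\le V-\tau-(\lambda+1)\log(1/\delta),$$
there is a fixed set $S$ with $p(S)\ge1-2\delta$ that contains no particle with probability at least $1-\delta$.

**(b)** There is a mixture of at most $\Lambda m$ diagonal Gaussians with the following property. If
$$\log n\ge V+\tau+\log(\Lambda/\delta^2),$$
self-normalized importance sampling with $n$ independent particles estimates $\mathbb E_pf$ with mean absolute error at most $6\delta$, for every $|f|\le1$.

In case (a), every weighted average over the particles estimates $p(S)$ as zero, with probability at least $1-\delta$. The decision whether $p(S)>1/2$ is then wrong, whichever MIS weights are used.

More proposals reduce the number of particles, but they make each particle more expensive. The balance heuristic [2], implemented directly, evaluates $nm$ proposal densities. For $N$ copies of $p$ and $e^{NR+o(N)}$ proposals, Theorem 3 gives an optimal cost of
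$$\exp\big\{N\,[R+V_1(e^R)]+o(N)\big\}$$
as long as $V_1(e^R)>0$. By (5), the bracket is convex in $R$, with derivative $(1-2k)/(1-k)$.

If the WW proposal has $k\le1/2$, a single proposal is therefore optimal to exponential order. Otherwise mixing gives an exponential saving, which is greatest when the surrogate's tail index has fallen to $1/2$. This is the same value of $k$ that separates finite from infinite weight variance.

## 5 Log-concave posteriors

For the two KL objectives, Corollary 1 has an analogue outside the Gaussian family.

**Theorem 4** *(Gain under curvature bounds).* Let $p\propto e^{-U}$, where $U\in C^2$, $\nabla^2U\succeq I$, and $\partial_{ii}U\le\kappa$ for all $i$. Then
$$\Delta_0^*(1)-\Delta_0^*(m)\le(1-1/\kappa)\log m,\qquad
\Delta_1^*(1)-\Delta_1^*(m)\le(\kappa-1)\log m.$$
Neither constant can be reduced uniformly over this class.

These are the bounds (6) with $1-1/\kappa$ in place of $k$. The proof uses displacement convexity over product measures as in [15], and triangular transport in the spirit of [16].

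## 6 Discussion

For pPCA, the benefit of mixing mean-field proposals is described by the matrix program (2), whose slope is set by the tail index. An observed gain larger than (6) means that the single proposal used for comparison was not optimal for that criterion. Protection against such a choice is a separate benefit of MIS [3].

The mixtures that achieve our bounds vary the means of their components. Varying only the scales cannot close the gap in general. Any mixture of densities that are symmetric in each coordinate about the posterior mean gives equal mass to all orthants. For $N$ copies of the bivariate example, data processing then gives
$$\Delta_1(Q)\ge N\,\mathrm{KL}\big(\mathrm{Bernoulli}(\tfrac12+\tfrac1\pi\arcsin\rho)\,\big\|\,\mathrm{Bernoulli}(\tfrac12)\big),$$
whatever the number of components.

Our analysis has limits. The index $k$ is a population quantity, and its finite-sample estimate may differ from it. The upper bounds establish existence and do not address training. The cost model in Section 4 ignores structure that could speed up the evaluation of a mixture. Finally, an elliptical Student's $t$ density is not a product, so it does not count as one component.

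## Broader impact

This work is theoretical. It may help practitioners judge when to fit more encoders and when to leave the mean-field family. It concerns inference under a fixed model and does not certify that the model describes the data.

# Appendices

Appendix A contains the proofs for pPCA, and Appendix B proves Theorem 4. We write $h$ for differential entropy. Rescaling the coordinates preserves gaps, admissibility and product structure, so we may normalize any one diagonal matrix $D$ to $I$.

## A Proofs for pPCA

### A.1 Proof of Lemma 1

*Step 1: Existence.* The pair $B=D=\|\Sigma\|_2I$ is admissible and has a finite gap. By (1), a bound on the gap confines $B$ to a compact set of positive definite matrices on which the gap is continuous. Admissibility gives $m^{-2}B\preceq D\preceq B$. Hence a minimizer exists. Fix one, and rescale so that $D=I$.

*Step 2: Water-filling.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_i$. Let $y_1'\ge\dots\ge y'_d$ be the numbers $\log s_i$ of the minimizer. Since $\Sigma^{1/2}B^{-1}\Sigma^{1/2}\preceq\Sigma$ and $\det B\le m^2$,
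$$y_i'\le\log\sigma_i,\qquad\sum_i(\log\sigma_i-y_i')\le2\log m.$$
Let $\ell\ge0$ be the smallest number with $\sum_i(\log\sigma_i-\ell)_+\le2\log m$, and put $y_i=\min(\log\sigma_i,\ell)$. Then $\ell\le\max(0,y_1')$, so $\varphi(\ell)<\infty$. If $\ell>0$, the budget is exhausted and $y_1=\ell$. We have
$$\sum_i[\varphi(y_i')-\varphi(y_i)]\ge\sum_i\varphi'(y_i)(y_i'-y_i)\ge\varphi'(\ell)\sum_i(y_i'-y_i)\ge0.$$
The second inequality holds because $y_i<\ell$ implies $y_i'\le y_i$. The third holds because either $\ell=0$ and $\varphi'(\ell)=0$, or the budget is exhausted.

The matrix $\sum_i\sigma_ie^{-y_i}u_iu_i^\top$ is admissible with $D=I$, so it is also a minimizer. Strict convexity gives $y'=y$, so it has the same tail index as the original one. We take it as $B$. It satisfies property 2.

*Step 3: Stationarity.* For diagonal $E$, the pair $(e^{tE}Be^{tE},e^{2tE})$ is admissible for all $t$. Its gap is $\frac12\operatorname{tr}\varphi(\log S_t)$, where $S_t=B^{-1/2}e^{-tE}\Sigma e^{-tE}B^{-1/2}$. At $t=0$ we have $u_i^\top\dot S_0u_i=-2s_i\,u_i^\top Eu_i$. The derivative of the gap is therefore
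$$-\sum_i\varphi'(y_i)\,u_i^\top Eu_i=-\sum_i\frac{k_i}{1-\alpha k_i}\,u_i^\top Eu_i.$$
It vanishes for every diagonal $E$, which is property 3.

If $\ell=0$, all $k_i$ are nonpositive. Taking the trace in property 3 then shows that they all vanish, so $V_\alpha(m)=0$. Thus $V_\alpha(m)>0$ implies $\ell>0$, which gives property 1. ∎

### A.2 Proof of Lemma 2

Take $D=I$. We use the following form of the Brascamp–Lieb inequality [13, Theorem 1(i)]. If $X\sim\mathrm{Normal}(0,\Gamma)$, where $\Gamma$ has unit diagonal and $\Gamma\preceq I/\beta$, then for nonnegative measurable $f_i$,
$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^{1/\beta}\big)^\beta.\tag{7}$$

*Step 1: One product density.* Let $\alpha>0$, $\beta=1-\alpha k\in(0,1)$ and $\beta_i=1-\alpha k_i\ge\beta$. Put $\Gamma=\sum_i\beta_i^{-1}u_iu_i^\top$, so that $\Gamma\preceq I/\beta$. Since $\beta_i^{-1}=1+\alpha k_i/(1-\alpha k_i)$, property 3 shows that $\Gamma$ has unit diagonal. By (7), every product density $q$ satisfies
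$$\int(q/q_I)^\beta\,q_\Gamma\le1.$$

The density $r$ is Gaussian, with variance $b_i/\beta_i$ along $u_i$. Property 2 gives $(\beta_i-\beta)/b_i=\beta_i-\beta$. Comparing densities along each $u_i$, we obtain
$$r\,q_B^{-\beta}=\prod_ib_i^{(\beta-1)/2}\;q_\Gamma\,q_I^{-\beta}=m^{\beta-1}q_\Gamma\,q_I^{-\beta}.$$
Hence
$$\mathbb E_r(q/q_B)^\beta\le m^{\beta-1}.\tag{8}$$

*Step 2: General $Q$.* Both kinds of $Q$ satisfy
$$Q^\beta\le M^{1-\beta}\int q^\beta\,\nu(dq)\tag{9}$$
for some probability measure $\nu$ on product densities. For a finite mixture, use $Q^\beta\le\sum_j\pi_j^\beta q_j^\beta$ and $\sum_j\pi_j^\beta\le M^{1-\beta}$.

For $Q=q_{B'}$, note that $q_K^\beta$ equals $(\det K)^{(1-\beta)/2}q_{K/\beta}$ times a constant independent of $K$. Gaussian convolution then gives
$$q_{B'}(z)^\beta=\Big(\frac{\det B'}{\det D'}\Big)^{(1-\beta)/2}\mathbb E\,q_{D'}(z-\mu)^\beta,\qquad\mu\sim\mathrm{Normal}\big(0,(B'-D')/\beta\big).$$
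This proves (9). Combining (8) and (9) proves (3).

*Step 3: The gap for $\alpha>0$.* Let $\mathcal M_t=(\mathbb E_r(Q/q_B)^t)^{1/t}$, with $\mathcal M_0$ the geometric mean. Power means increase with $t$, and $1-\alpha<\beta$. Therefore
$$\Delta_\alpha(Q)-\Delta_\alpha(q_B)=-\frac{\log\mathcal M_{1-\alpha}}\alpha\ge-\frac{\log\mathcal M_\beta}\alpha\ge-\frac k\beta\log\frac Mm.$$

*Step 4: The gap for $\alpha=0$.* We may assume $\Delta_0(Q)<\infty$, so that $Q$ has finite entropy and second moments. Let $e_i=\mathbb E_Q(u_i^\top z)^2/b_i$. Property 3 gives $\sum_ik_i=0$, and hence
$$\Delta_0(Q)-\Delta_0(q_B)=\mathrm{KL}(Q\|q_B)-\tfrac12\sum_ik_ie_i.$$
Moreover,
$$\mathrm{KL}(Q\|q_B)=\log m+\tfrac d2\log2\pi-h(Q)+\tfrac12\sum_ie_i.$$
This divergence is at least $k$ times itself. Using property 2, we get
$$\Delta_0(Q)-\Delta_0(q_B)\ge k\big[\log m+\tfrac d2\log2\pi-h(Q)\big]+\tfrac12\mathbb E_Q\,z^\top Gz,\tag{10}$$
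where $G=\sum_i(k-k_i)u_iu_i^\top\succeq0$ has all diagonal entries equal to $k$.

A product density $q$ with coordinate variances $v_i$ satisfies
$$\mathbb E_q\,z^\top Gz\ge k\sum_iv_i,\qquad h(q)\le\tfrac d2\log2\pi+\tfrac12\sum_iv_i.$$
Each kind of $Q$ is an average of product densities, and $h(Q)$ exceeds their average entropy by at most $\log M$. For $q_{B'}$, these densities are translates of $q_{D'}$. The right side of (10) is thus at least $k\log(m/M)$. ∎

### A.3 Proof of Lemma 3

Take $D=I$. Since $\Lambda$ increases with $m$, we may assume $\det B=m^2$, so that $I\preceq B\preceq m^2I$. Write $|z|_B^2=z^\top B^{-1}z$ and $L=\log(edm)$. All implied constants below are universal.

It suffices to find $O(dL^3m)$ components such that, for every $z$,
$$\max_jq_j(z)\ge e^{-1}(2\pi)^{-d/2}e^{-|z|_B^2/2}=\frac me\,q_B(z).\tag{11}$$
Their equally weighted mixture then has the stated property.

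*Step 1: The tails.* Put $T=2d\log(2m^2)$. Since $|z|^2\le m^2|z|_B^2$, the density of $\mathrm{Normal}(0,2m^2I)$ is at least $(2\pi)^{-d/2}e^{-T/4-|z|_B^2/4}$. This component gives (11) outside $\mathcal E=\{z:|z|_B^2\le T\}$.

*Step 2: A finite net.* The other components will be $\mathrm{Normal}(\mu_j,I)$. Let $\varepsilon=1/(8\sqrt{T+1})$. Choose a Euclidean $\varepsilon$-net inside $\mathcal E$ with at most $(1+2m\sqrt T/\varepsilon)^d=e^{O(dL)}$ points. Suppose that each net point $z'$ has a center $\mu_j$ with
$$|z'-\mu_j|^2\le|z'|_B^2+1.\tag{12}$$
The function $\sqrt{|z|_B^2+1}$ is 1-Lipschitz. Each $z\in\mathcal E$ therefore has a center with
$$|z-\mu_j|^2\le\Big(\sqrt{|z|_B^2+1}+2\varepsilon\Big)^2\le|z|_B^2+2,$$
which gives (11). It remains to arrange (12).

*Step 3: A random center with a random scale.* Fix $z\in\mathcal E$. Put $P=I-B^{-1}$ and $u=z^\top B^{-1}Pz\le T$. If $u\le m^{-2}$, then $|z|^2-|z|_B^2\le m^2u\le1$, so the center $0$ satisfies (12). Assume from now on that $u>m^{-2}$.

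Let $H=\sqrt{2+4\log m}$. Draw $t$ with density proportional to $1/t$ on $[1/(2H\sqrt T),\,3Hm]$. Then draw $\mu\sim\mathrm{Normal}(0,(B-I)/t^2)$. This distribution does not depend on $z$.

For fixed $t$ and any nonnegative $F$, completing the square in an eigenbasis of $B$ gives
$$\mathbb E\big[F(z-\mu)e^{-t^2|z-\mu|^2/2}\big]=m^{-1}e^{-t^2|z|_B^2/2}\;\mathbb E\,F\big(B^{-1}z+t^{-1}P^{1/2}g\big),$$
where $g\sim\mathrm{Normal}(0,I)$. Consequently,
$$\mathbb P\big(|z-\mu|^2\le|z|_B^2\mid t\big)=m^{-1}\,\mathbb E\big[e^Y\mathbf 1\{Y\le0\}\big],\tag{13}$$
where
$$Y=\frac{t^2}2\Big(\big|B^{-1}z+t^{-1}P^{1/2}g\big|^2-|z|_B^2\Big)=\frac{a^2-(t\sqrt u-\xi)^2}2.$$
Here $\xi=z^\top B^{-1}P^{1/2}g/\sqrt u$ and $a=(\xi^2+g^\top Pg)^{1/2}$. Neither depends on $t$.

We have $\mathbb E\xi^2\le1$ and $\operatorname{tr}P\le\log\det B=2\log m$. By Markov's inequality, $a\le H$ with probability at least $1/2$. Fix such a $g$, and consider the values of $t$ with
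$$t\sqrt u=\xi+a+x,\qquad \frac1{2H}\le x\le\frac1H.$$
For these values, $Y=-ax-x^2/2\in[-5/4,0]$. Since $|\xi|\le a$, they satisfy $1/(2H)\le t\sqrt u\le3H$. They therefore lie in the support of $t$, and their measure under $dt/t$ is at least $1/(6H^2)$. Integrating (13) over $t$ and applying Fubini's theorem gives
$$\mathbb P\big(|z-\mu|^2\le|z|_B^2\big)\ge\frac{e^{-5/4}}{12\,mH^2\log(6H^2m\sqrt T)}\ge\frac{c_0}{mL^2}$$
for a universal $c_0>0$.

*Step 4: Union bound.* Take the center $0$ and $M$ independent copies of $\mu$. The probability that (12) fails at some net point is at most $\exp\{O(dL)-c_0M/(mL^2)\}$. This is less than one for some $M=O(dL^3m)$. ∎

### A.4 Proof of Theorem 1

The lower bound is trivial if $V_\alpha(m)=0$. Otherwise it is (4) with $M=m$. For $\alpha>0$, apply Lemma 3 to a minimizer of (2). The inequality $Q\ge q_B/\Lambda$ gives $\Delta_\alpha(Q)\le\Delta_\alpha(q_B)+\alpha^{-1}\log\Lambda$.

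For $\alpha=0$ we use random coding, as in [9]. Take a minimizer with $D=I$. Draw $\mu_1,\dots,\mu_m$ independently from $\mathrm{Normal}(0,B-I)$, and let $Q=\frac1m\sum_jq_I(\cdot-\mu_j)$. Since $\mathbb EQ=q_B$,
$$\mathbb E\Delta_0(Q)=\Delta_0(q_B)+\mathbb E\,\mathrm{KL}(Q\|q_B).$$
Let $Z\sim\mathrm{Normal}(\mu_1,I)$ and $\iota=\log[q_I(Z-\mu_1)/q_B(Z)]$. A direct calculation gives
$$\mathbb E\iota=\tfrac12\log\det B\le\log m,\qquad\operatorname{Var}\iota=\operatorname{tr}(I-B^{-1})\le2\log m.$$
By symmetry and Jensen's inequality in $\mu_2,\dots,\mu_m$,
$$\mathbb E\,\mathrm{KL}(Q\|q_B)\le\mathbb E\log(1+e^\iota/m)\le\log2+\mathbb E(\iota-\mathbb E\iota)_+\le\log 2+\tfrac12\sqrt{2\log m}.$$
Some realization of the centers therefore satisfies the claimed bound. ∎

### A.5 Proof of Theorem 2

Suppose that $V_\alpha(m)>0$. Take a balanced minimizer, and put $c=k/(1-\alpha k)$. The Gaussian case of (4) gives
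$$V_\alpha(M)\ge V_\alpha(m)-c\log(M/m)\qquad\text{for all }M\ge1.$$
Where $V_\alpha$ vanishes, the zero function is a supporting line. Thus $V_\alpha$, as a function of $\log m$, has a supporting line at every point and is convex.

If $m>1$, choose $i$ with $b_i>1$, so that $k_i=k$. Multiplying $b_i$ by $e^{2\epsilon}$ gives a pair admissible for $me^\epsilon$ whenever $|\epsilon|$ is small. By (1),
$$V_\alpha(me^\epsilon)\le V_\alpha(m)-c\epsilon+O(\epsilon^2).\tag{14}$$
If $m=1$, the same argument works for $\epsilon\ge0$ and any $i$ with $k_i=k$. Together with the supporting line, this proves (5).

The derivative determines $k$. By Step 2 of Appendix A.1, every minimizer has the tail index of a balanced one, so all minimizers share this index. ∎

### A.6 Proof of Corollary 1

Inequality (6) is (4) applied to a pair balanced for budget $1$. Independent copies of $p$ have the same $k$, so it remains to construct a mixture that nearly attains the bound.

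Put $c=k/(1-\alpha k)$ and $N_0=\lceil\log^2m\rceil$. For $\alpha>0$, let $m'=m/\Lambda$, with $\Lambda$ evaluated at dimension $dN_0$ and budget $m$. For $\alpha=0$, let $m'=\lfloor m\rfloor$. In both cases, $\log m'=\log m-O(\log\log m)$.

On $N_0$ copies, give each block the budget $(m')^{1/N_0}$. By (14), the resulting pair has gap at most
$$N_0V_\alpha(1)-c\log m'+O(1).$$
Theorem 1 converts this into a mixture of at most $m$ components, at an additional cost of $o(\log m)$. Multiply every component by the optimal product density on the remaining $N-N_0$ copies. Gaps add over independent blocks, so the gain is at least $(c-o(1))\log m$. ∎

### A.7 Proof of Theorem 3

Take a balanced minimizer for $\alpha=1$. Then $r=p$ and $\max_is_i=\lambda$. Under $p$, the variable $\log(p/q_B)$ has mean $V$ and variance $\frac12\sum_i(s_i-1)^2$. For $0<s\le\lambda$,
$$s-1-\log s=\int_1^s\frac{t-1}t\,dt\ge\frac{(s-1)^2}{2\lambda}.$$
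The variance is thus at most $2\lambda V$, and Chebyshev's inequality gives
$$p\big(|\log(p/q_B)-V|>\tau\big)\le\delta.\tag{15}$$

*Part (a).* Let $Q$ be the average of the laws of the particles. It is a mixture of at most $m$ products. By (3) and Markov's inequality, $p(Q/q_B>\delta^{-\lambda})\le\delta$. Together with (15), this shows that with posterior probability at least $1-2\delta$,
$$\log(p/Q)\ge V-\tau-\lambda\log(1/\delta)\ge\log(n/\delta).$$
Take $S=\{z:Q(z)\le\delta p(z)/n\}$. Then $p(S)\ge1-2\delta$, and the expected number of particles in $S$ is $nQ(S)\le\delta$.

*Part (b).* Take $Q$ from Lemma 3, and put $w=p/Q$ and $t=\Lambda e^{V+\tau}$. By (15), $p(w>t)\le\delta$. Let $I_n(f)=\frac1n\sum_iw(z_i)f(z_i)$. Splitting at $w=t$ and bounding the variance of the lower part gives, for $|f|\le1$,
$$\mathbb E|I_n(f)-\mathbb E_pf|\le2\,p(w>t)+\sqrt{t/n}\le3\delta.$$
Since $|I_n(f)/I_n(1)|\le1$,
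$$\Big|\frac{I_n(f)}{I_n(1)}-\mathbb E_pf\Big|\le|I_n(1)-1|+|I_n(f)-\mathbb E_pf|.$$
Taking expectations completes the proof. ∎

## B Proof of Theorem 4

The assumptions imply $I\preceq\nabla^2U\preceq d\kappa I$. Hence $U$ grows quadratically, and the differentiations under the integral below are justified. Any density with finite KL divergence to $p$ has finite entropy and second moments.

For coupled random vectors $X$ and $Y$, write
$$J=h(Y)-h(X)+\mathbb E\,\nabla U(Y)^\top(X-Y),\qquad K=\tfrac12\mathbb E|X-Y|^2.$$
Strong convexity gives
$$h(Y)-h(X)+\mathbb E[U(X)-U(Y)]\ge J+K.\tag{16}$$

*Step 1: Reverse KL.* By [15, Theorem 1.1], the optimal product density $q^*$ exists and is strongly log-concave. Its factors are proportional to $e^{-W_i}$, where $W_i(y_i)=\mathbb E_{q^*}[U(Y)\mid Y_i=y_i]$. Thus $W_i'=\mathbb E_{q^*}[\partial_iU\mid Y_i]$ and $W_i''\le\kappa$.

Let $q$ be a product density with finite excess gap $G=\Delta_0(q)-\Delta_0(q^*)$. Couple $Y\sim q^*$ and $X\sim q$ by the increasing map in each coordinate. Taylor's bound for each $W_i$ gives $\mathrm{KL}(q\|q^*)\le J+\kappa K$, while (16) gives $G\ge J+K$.

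The law of $(1-t)Y+tX$ is a product, and its negative entropy is convex in $t$ [18]. Its excess gap therefore lies between $0$ and $tG-t(1-t)K$. Dividing by $t$ and letting $t\downarrow0$ gives $K\le G$. Hence
$$\mathrm{KL}(q\|q^*)\le G+(\kappa-1)K\le\kappa G.$$

For a mixture $Q$ with finite gap, put $\mathcal I=\sum_j\pi_j\mathrm{KL}(q_j\|Q)$. Then $\mathcal I\le\log m$ and $\mathcal I\le\sum_j\pi_j\mathrm{KL}(q_j\|q^*)$. It follows that
$$\Delta_0(Q)=\sum_j\pi_j\Delta_0(q_j)-\mathcal I\ge\Delta_0(q^*)+\mathcal I/\kappa-\mathcal I\ge\Delta_0(q^*)-(1-1/\kappa)\log m.$$

*Step 2: An inequality for marginals.* We show that every density $\nu$ with $\mathrm{KL}(\nu\|p)<\infty$ satisfies
$$\sum_i\mathrm{KL}(\nu_i\|p_i)\le\kappa\,\mathrm{KL}(\nu\|p),\tag{17}$$
where $\nu_i$ and $p_i$ are the one-dimensional marginals.

Let $Y\sim p$, and let $X\sim\nu$ be its image under the increasing triangular (Knothe–Rosenblatt) map. The triangular form of Talagrand's inequality [17] states that $K\le\mathrm{KL}(\nu\|p)$ for this coupling when $\nabla^2U\succeq I$.

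Now put $W_i(y_{\le i})=-\log p(y_i\mid y_{<i})$. Then
$$\partial_iW_i=\mathbb E[\partial_iU\mid Y_{\le i}],\qquad
\partial_{ii}W_i=\mathbb E[\partial_{ii}U\mid Y_{\le i}]-\operatorname{Var}(\partial_iU\mid Y_{\le i})\le\kappa.$$
Given $Y_{<i}$, the variable $X_i$ has the conditional law of $\nu$ given $X_{<i}$. Joint convexity of the KL divergence, followed by Taylor's bound, gives
$$\begin{aligned}
\mathrm{KL}(\nu_i\|p_i)&\le-h(X_i\mid X_{<i})+\mathbb E\,W_i(Y_{<i},X_i)\\
&\le h(Y_i\mid Y_{<i})-h(X_i\mid X_{<i})+\mathbb E\,\partial_iU(Y)(X_i-Y_i)+\tfrac\kappa2\mathbb E(X_i-Y_i)^2.
\end{aligned}$$
The last line uses that $X_i$ is a function of $Y_{\le i}$. The sum over $i$ is $J+\kappa K$. By (16), $J+K\le\mathrm{KL}(\nu\|p)$, and (17) follows.

*Step 3: Forward KL.* Let $Q$ be a mixture with finite gap. Define weights $\omega_j$ and densities $\nu^j$ by $\omega_j\nu^j=p\,\pi_jq_j/Q$. Then $p=\sum_j\omega_j\nu^j$, and
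$$\Delta_1(Q)=\mathrm{KL}(\omega\|\pi)+\sum_j\omega_j\mathrm{KL}(\nu^j\|q_j)\ge\sum_j\omega_j\Big[\sum_ih(\nu_i^j)-h(\nu^j)\Big].$$
Put $\mathcal I=\sum_j\omega_j\mathrm{KL}(\nu^j\|p)\le\log m$. We have $\sum_j\omega_jh(\nu^j)=h(p)-\mathcal I$. The same identity for each marginal, together with (17), gives
$$\sum_j\omega_j\sum_ih(\nu^j_i)\ge\sum_ih(p_i)-\kappa\mathcal I.$$
Since $\Delta_1^*(1)=\sum_ih(p_i)-h(p)$, we conclude that $\Delta_1(Q)\ge\Delta_1^*(1)-(\kappa-1)\log m$.

*Step 4: Sharpness.* For $\kappa>1$, take the Gaussian posterior with
$$\Sigma=\kappa^{-1}I+(1-\kappa^{-1})\mathbf 1\mathbf 1^\top/d.$$
It satisfies the assumptions, as does any product of independent copies of it. The optimal single-proposal variances are $1/(\Sigma^{-1})_{ii}$ for $\alpha=0$ and $\Sigma_{ii}$ for $\alpha=1$. Both tend to $1/\kappa$ as $d\to\infty$, while $\|\Sigma\|_2=1$. Hence $k_0(1)$ and $k_1(1)$ tend to $1-1/\kappa$, and Corollary 1 shows that neither constant can be reduced. ∎
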